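# A short proof of the low-rank error bound for the expected information gain in Bayesian optimal experimental design

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Wu, Chen, and Ghattas that bounds, uniformly over sensor placements, the error of a low-rank approximation of the expected information gain (EIG). The original proof rests on a subadditivity inequality for log-determinants and on comparisons in the positive semidefinite order. We use two observations instead: (1) the rows of a design matrix are orthonormal, so the exact and approximate determinants are two values of one polynomial, and (2) the coefficients of this polynomial are squares. Comparing the two values term by term gives both sides of the estimate at once, without any matrix inequality. It also shows that for $r$ sensors only the $r$ largest discarded eigenvalues are needed, and the upper bound in this form is sharp.

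## 1 Introduction

In Bayesian sensor placement, one chooses $r$ out of $d$ candidate locations so as to maximize the expected information gain (EIG) about an unknown parameter. When the forward model is a partial differential equation, evaluating the EIG for many designs is expensive. For linear problems, Wu, Chen, and Ghattas [10] compute once the $k$ leading eigenpairs of a $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, and then optimize an approximate EIG built from these eigenpairs. Their main theorem [10, Theorem 3.3] states that, for every design, the approximation underestimates the EIG by at most $\frac12\sum_{i>k}\log(1+\lambda_i)$.

**Related Work.** The closest precursor of this theorem is the analysis by Alexanderian and Saibaba [2] of a fixed low-rank approximation of the prior-preconditioned forward operator. The proof in [10] imports from [2] the inequality

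$$
0\le \log\det(I+X)-\log\det(I+Y)\le\log\det(I+X-Y),\qquad X\succeq Y\succeq0, \tag{1}
$$

whose upper half is a case of a determinant inequality of Seiler and Simon [9]. It combines (1) with two applications of the Weinstein–Aronszajn identity and a further use of the monotonicity of the determinant. The goal-oriented extension [11] also relies on (1), together with singular value inequalities. Recent work on the same criterion includes a simple proof of its submodularity [6] and bounds for designs obtained by column subset selection [3]. We are not aware of an earlier proof of the theorem that avoids (1).

The technique used here is classical. Expanding a determinant in an eigenbasis by the Cauchy–Binet formula and bounding it term by term is a standard way to prove Horn's determinant inequality [4], which corresponds to the case $k=0$ below. The same expansion underlies the spectral description of determinantal point processes [5], and a similar termwise comparison appears in [8, Lemma 3.10]. Our derivation of the expansion uses the familiar fact that a determinant is affine along rank-one directions; see, e.g., [7].

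**Contributions.** We observe that, once the identity matrix is absorbed into the eigenvalues, the exact and truncated determinants have Cauchy–Binet expansions with the same nonnegative coefficients. This gives (1) a proof of the full theorem in which only products of scalars are compared, and (2) at no extra cost, a sharp upper bound with at most $r$ terms, however large the number of candidates is. We assume only the spectral theorem, the singular value decomposition, and basic properties of determinants.

**Paper overview.** Section 2 sets up the design problem. Section 3 states and proves the error bound, shows that it is sharp, and compares the two proofs. Section 4 concludes.

## 2 Bayesian optimal experimental design

In this section, we recall the discretized linear setting of [10], keeping its notation.

### 2.1 Bayesian inverse problem

The parameter $\mathbf m\in\mathbb R^n$ has a Gaussian prior with covariance $\mathbf\Gamma_{\rm pr}$. The observations at all $d$ candidate locations are $\mathbf F_d\mathbf m+\boldsymbol\epsilon$, where $\mathbf F_d\in\mathbb R^{d\times n}$. The noise $\boldsymbol\epsilon$ is centered Gaussian and independent of $\mathbf m$, with covariance $\mathbf\Gamma_{\rm n}^d=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, $\sigma_j>0$. We write $\hat{\mathbf F}_d=(\mathbf\Gamma_{\rm n}^d)^{-1/2}\mathbf F_d$.

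### 2.2 Sensor placement

A design with $r$ sensors, $1\le r\le d$, is a matrix $W\in\mathbb R^{r\times d}$ whose rows are $r$ distinct rows of the identity $\mathbf I_d$. Let $\mathcal W$ be the set of these matrices. The design $W$ has forward map $\mathbf F=W\mathbf F_d$ and noise covariance $\mathbf\Gamma_{\rm n}=W\mathbf\Gamma_{\rm n}^dW^T$. We have

$$
WW^T=\mathbf I_r\qquad\text{and}\qquad \mathbf\Gamma_{\rm n}^{-1/2}\mathbf F=W\hat{\mathbf F}_d. \tag{2}
$$

The second identity holds because both sides consist of the selected rows of $\mathbf F_d$, each divided by its own $\sigma_j$.

### 2.3 Expected information gain

The EIG is the mean over the data of the Kullback–Leibler divergence of the posterior from the prior. As in [10], we work with its closed form [1],

$$
\Psi(W)=\frac12\log\det\left(\mathbf I_n+\mathbf\Gamma_{\rm pr}^{1/2}\,\mathbf F^T\mathbf\Gamma_{\rm n}^{-1}\mathbf F\,\mathbf\Gamma_{\rm pr}^{1/2}\right). \tag{3}
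$$

## 3 Low rank approximation

In this section, we prove the error bound and then discuss the result and its proof. Throughout, $S$ ranges over the $r$-element subsets of $\{1,\dots,d\}$. Empty products equal one and empty sums equal zero.

### 3.1 Error estimate

We need one identity, a form of the Cauchy–Binet formula, and we include its proof.

**Proposition 3.1.** *Let $v_1,\dots,v_d\in\mathbb R^r$. There are numbers $c_S\ge0$ such that, for all $t\in\mathbb R^d$,*

$$
\det\Big(\sum_{i=1}^d t_i\,v_iv_i^T\Big)=\sum_S c_S\prod_{i\in S}t_i. \tag{4}
$$

*Proof.* The left side is a homogeneous polynomial of degree $r$ in $t$. It has degree at most one in each $t_i$: after an orthogonal change of basis that puts $v_i$ on the first coordinate axis, $t_i$ occurs only in the $(1,1)$ entry. It therefore has the form (4). Setting $t_i=1$ for $i\in S$ and $t_i=0$ otherwise gives $c_S=\det(V_SV_S^T)=(\det V_S)^2$, where $V_S$ is the square matrix with columns $v_i$, $i\in S$. $\square$

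**Theorem 3.2.** *Let $\mathbf H_d=\hat{\mathbf F}_d\mathbf\Gamma_{\rm pr}\hat{\mathbf F}_d^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and corresponding orthonormal eigenvectors $u_1,\dots,u_d$. For $0\le k\le d$, define*

$$
\hat{\mathbf H}_d=\sum_{i=1}^k\lambda_iu_iu_i^T,\qquad 
\hat\Psi(W)=\frac12\log\det\left(\mathbf I_r+W\hat{\mathbf H}_dW^T\right),
$$

*and let $\ell=\min(k+r,d)$. Then, for every $W\in\mathcal W$,*

$$
0\;\le\;\Psi(W)-\hat\Psi(W)\;\le\;\frac12\sum_{i=k+1}^{\ell}\log(1+\lambda_i)\;\le\;\frac12\sum_{i=k+1}^{d}\log(1+\lambda_i). \tag{5}
$$

Without the intermediate sum, (5) is exactly [10, Theorem 3.3].

*Proof.* Let $B=W\hat{\mathbf F}_d\mathbf\Gamma_{\rm pr}^{1/2}$ have the full singular value decomposition $PDQ^T$. The matrices $\mathbf I_n+B^TB=Q(\mathbf I_n+D^TD)Q^T$ and $\mathbf I_r+BB^T=P(\mathbf I_r+DD^T)P^T$ both have determinant $\prod_j(1+D_{jj}^2)$. By (2) and (3), this says that $e^{2\Psi(W)}=\det(\mathbf I_r+W\mathbf H_dW^T)$.

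Put $v_i=Wu_i$. Since $\sum_{i=1}^d v_iv_i^T=WW^T=\mathbf I_r$, we have

$$
\mathbf I_r+W\mathbf H_dW^T=\sum_{i=1}^d(1+\lambda_i)\,v_iv_i^T .
$$

The same holds for $\hat{\mathbf H}_d$ with $\lambda_{k+1},\dots,\lambda_d$ replaced by zero. Hence, by (4),

$$
e^{2\Psi(W)}=\sum_Sc_S\prod_{i\in S}(1+\lambda_i),\qquad
e^{2\hat\Psi(W)}=\sum_Sc_S\prod_{i\in S,\ i\le k}(1+\lambda_i). \tag{6}
$$

Each term of the first sum is the corresponding nonnegative term of the second multiplied by $\prod_{i\in S,\,i>k}(1+\lambda_i)$. Since $S$ has $r$ elements and the eigenvalues are ordered, this factor lies between $1$ and $M=\prod_{i=k+1}^{\ell}(1+\lambda_i)$. Thus $e^{2\hat\Psi(W)}\le e^{2\Psi(W)}\le Me^{2\hat\Psi(W)}$, and taking logarithms gives (5). $\square$

### 3.2 Sharpness

The first upper bound in (5) is attained for every $d$, $r$, $k$ and every prescribed spectrum. Take $n=d$, $\mathbf\Gamma_{\rm pr}=\mathbf\Gamma_{\rm n}^d=\mathbf I_d$, and $\mathbf F_d=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d})$, with the coordinate vectors as eigenvectors. If $W$ selects the set of locations $T$, then

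$$
\Psi(W)-\hat\Psi(W)=\frac12\sum_{i\in T,\ i>k}\log(1+\lambda_i).
$$

Any $r$-element set $T$ containing $\{k+1,\dots,\ell\}$ gives equality. No smaller upper bound can therefore be stated in terms of $r$, $k$, and the eigenvalues alone.

### 3.3 Comparison of the proofs

Both proofs begin by passing from the $n\times n$ determinant (3) to an $r\times r$ determinant. This identity is the case $k=d$ of the theorem, so every proof must establish it. It is an instance of the Weinstein–Aronszajn identity, which we verified directly. The remaining steps are compared in Table 1.

*Table 1: Ingredients used after the reduction to an $r\times r$ determinant.*

| | Proof in [10] | Present proof |
|---|---|---|
| Lower bound | left half of (1) | the factors relating the two sums in (6) are at least $1$ |
| Upper bound | right half of (1); a second change of dimension; $W^TW\preceq\mathbf I_d$; monotonicity of the determinant | the same factors are at most $M$ |
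| Auxiliary results | (1) and the Weinstein–Aronszajn identity, both cited | identity (4), proved above |

Inequality (1) is designed for arbitrary pairs $X\succeq Y\succeq0$, and the compressed matrices $W\mathbf H_dW^T$ and $W\hat{\mathbf H}_dW^T$ to which it is applied need not commute. Before compression, however, $\mathbf H_d$, $\hat{\mathbf H}_d$, and $\mathbf I_d$ share an eigenbasis. The expansion (6) keeps this information by placing all dependence on the design in the common weights $c_S$. For this reason (1) is neither used nor reproved.

The sum up to $\ell$ in (5) could also be obtained along the lines of [10] by adding an eigenvalue interlacing argument. Here it follows from $|S|=r$.

## 4 Conclusion

We have proved the error bound of Wu, Chen, and Ghattas by writing the exact and approximate determinants as sums with the same nonnegative weights and comparing their terms. The argument gives both sides of the estimate together and yields the best upper bound in terms of the spectrum, the rank, and the number of sensors. Like the original theorem, it concerns linear Gaussian problems and exact eigenpairs. It does not address the additional errors due to a randomized eigensolver or to the Laplace approximation in nonlinear problems.
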